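\documentclass[12pt,letterpaper]{article}
\usepackage{natbib}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{prop}{Proposition}
\newtheorem{lemma}{Lemma}
\newcommand{\bs}{\mathbf{s}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\by}{\mathbf{y}}
\newcommand{\bz}{\mathbf{z}}
\newcommand{\bh}{\mathbf{h}}
\newcommand{\bH}{\mathbf{H}}
\newcommand{\bI}{\mathbf{I}}
\newcommand{\bM}{\mathbf{M}}
\newcommand{\bU}{\mathbf{U}}
\newcommand{\bW}{\mathbf{W}}
\newcommand{\eps}{\varepsilon}
\newcommand{\order}{\mathcal{O}}
\newcommand{\KL}{\mathrm{KL}}
\DeclareMathOperator{\E}{E}
\DeclareMathOperator{\var}{var}
\DeclareMathOperator{\tw}{tw}

\title{The cost of latent conditioning in nearest-neighbor Vecchia approximations}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
For a Gaussian process observed with noise, a general Vecchia approximation may condition each variable on the latent values at its $m$ nearest previously ordered neighbors, or on their noisy observations. Latent conditioning lowers the joint Kullback--Leibler divergence, but it makes the sparse factorization behind the likelihood more expensive. We determine the worst-case order of the factorization cost of keeping all but a small fraction $\eps$ of this gain, for $n$ locations in $d\ge2$ dimensions, $2d\le m\le cn$, and three classes of orderings. The upper bound comes from a randomized rule that does not depend on the covariance. In the plane, with a coarse-to-fine ordering that exists for any locations, the rule has the $\order(nm^3)$ complexity of standard Vecchia and loses at most a fraction $1/m$ of the gain, both in expectation. Sparse general Vecchia can lose nearly all of it. With such an ordering, the factorization for fully latent conditioning costs $\order(n^{3-3/d}m^{3/d})$, which is optimal on a grid. In contrast, we construct ordered planar locations of exponentially large spread for which $m=2$ forces cubic cost under every elimination order. The lower bounds concern sparse direct factorization and use a specially constructed covariance. They remain valid when accuracy is measured on the observations alone.
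\end{abstract}

\section{Introduction}

Gaussian processes (GPs) are the standard models for spatial data, and exact inference from $n$ observations takes $\order(n^3)$ time. The approximation of \citet{V88} reduces this to $\order(nm^3)$ by ordering the observations and conditioning each on only $m$ of its predecessors. When the observations are noisy, it is often more accurate to approximate the latent process instead, as in the nearest-neighbor GP of \citet{D16}. The latent variables must then be integrated out by factoring a sparse matrix. \citet{F19} pointed out that the cost of this step depends on the locations, and they relied on heuristic permutations to reduce it.

\citet{KG}, henceforth KG, combined the two approaches in a general framework, in which each neighbor can be used in its latent or in its observed form. They showed that the joint Kullback--Leibler (KL) divergence is smallest for latent Vecchia and largest for standard Vecchia. On a coordinate-ordered grid in $d$ dimensions, they obtained a factorization cost of $\order(n^{3-2/d}m^{2/d})$ for latent Vecchia, and they left open the effect of other elimination orders. They also proposed sparse general Vecchia (SGV), which has linear cost and an accuracy somewhere between the two extremes. Later work has avoided the exact factorization by means of incomplete factorizations \citep{S21}, the EM algorithm \citep{GS}, or iterative solvers \citep{KS}. We are not aware of a result that says how much of the gain from latent conditioning can be had at a given factorization cost.

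Here, we answer this question for nearest-neighbor conditioning in $d\ge2$ dimensions. For $m\ge2d$, large $n/m$, and small $\eps\ge0$, the cost of keeping all but a fraction $\eps$ of the gain is, in the worst case over locations and covariances, of exact order
\begin{equation}\label{eq:psi}
\Psi=nm^2\Big(\min\{1/\eps,(n/m)^{1/d}\}^{2d-3}+\min\{\lambda,n/m\}^2\Big).
\end{equation}
The quantity $\lambda$ depends on the ordering. It equals $1$ for coarse-to-fine orderings, $m$ for maximum-minimum-distance (maxmin) orderings, and $\log\Phi$ for arbitrary orderings of locations with spread at most $\Phi$, where $\Phi\ge n^3$. The case $\eps=0$ gives the worst-case cost of latent Vecchia.

The exponent $3-3/d$ for $\eps=0$ is familiar from nested dissection \citep{G73,LRT}, whose optimality on planar grids is due to \citet{HMR}. It extends to unordered nearest-neighbor graphs, which have separators of size $\order(m^{1/d}n^{1-1/d})$ \citep{MTTV}. Vecchia approximations use \emph{ordered} nearest-neighbor graphs, which can have unbounded degree \citep{A24}. Our examples show that these graphs need not have sublinear separators, even in the plane with $m=2$. Our upper bound uses shifted hierarchical grids, a device from geometric approximation algorithms \citep{Ar98,EJS}. The general idea of obtaining small treewidth by deleting each vertex with small probability is known as fractional treewidth-fragility \citep[e.g.,][]{Dv22}.

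Section \ref{sec:setting} introduces the approximations and orderings, and Section \ref{sec:comp} defines the cost. Section \ref{sec:dgv} presents the new approximation and the upper bounds. Section \ref{sec:lower} contains the lower bounds, and Section \ref{sec:concl} offers guidelines. Background and all proofs are given in Appendices \ref{app:graphs}--\ref{app:proofs}.

\section{General Vecchia with nearest-neighbor conditioning}\label{sec:setting}

\subsection{Noisy observations and partitions}

A \emph{design} is an ordered list of distinct locations $\bs_1,\ldots,\bs_n\in\mathbb{R}^d$, where $d\ge2$. Let $y_i=y(\bs_i)$ for a zero-mean GP $y(\cdot)$ with a positive-definite covariance function. We observe $z_i$, which is $y_i$ plus independent Gaussian noise of variance $\tau^2>0$. The vector $\bx=(\by,\bz)$ has density $f$.

Fix $1\le m<n$. For $i\le m$, let $q(i)=\{1,\ldots,i-1\}$. For $i>m$, let $q(i)$ index the $m$ locations nearest to $\bs_i$ among $\bs_1,\ldots,\bs_{i-1}$, with ties broken arbitrarily, and let $\rho_i$ be the largest of these $m$ distances. A \emph{partition} $g$ splits each $q(i)$ into a latent part $q_y(i)$ and an observed part $q_z(i)$. This is choice C5 in KG, and it defines the approximation
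\[
\widehat f_g(\bx)=\prod_{i=1}^n f(y_i\mid\by_{q_y(i)},\bz_{q_z(i)})\,f(z_i\mid y_i).
\]
Latent Vecchia ($g=l$) has $q_y(i)=q(i)$ for all $i$, and standard Vecchia ($g=s$) has $q_z(i)=q(i)$. An SGV partition is one in which $j\in q_y(k)$ whenever $j<k$ both belong to some $q_y(i)$.

\subsection{Accuracy}

Let $\KL_g=\KL(f(\bx)\,\|\,\widehat f_g(\bx))$, and let $\KL^z_g\le\KL_g$ be the divergence between the marginal distributions of $\bz$. With $D_i^g=\var(y_i\mid\by_{q_y(i)},\bz_{q_z(i)})$, the chain rule gives
\begin{equation}\label{eq:kl}
\KL_g=\frac12\sum_{i=1}^n\log\frac{D_i^g}{\var(y_i\mid y_1,\ldots,y_{i-1})}.
\end{equation}
Conditioning on $y_j$ is equivalent to conditioning on both $y_j$ and $z_j$. Hence $D_i^l\le D_i^g\le D_i^s$, and $\KL_l\le\KL_g\le\KL_s$ as in Proposition 4 of KG. We call $\KL_s-\KL_l$ the \emph{gain}, and we call $g$ \emph{$\eps$-accurate} (for $\bx$) if
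\begin{equation}\label{eq:acc}
\KL_g-\KL_l\le\eps\,(\KL_s-\KL_l).
\end{equation}
We call $g$ \emph{$\eps$-accurate for $\bz$} if \eqref{eq:acc} holds with $\KL^z$ in place of $\KL$. Our upper bounds use the first notion, and our lower bounds hold for both.

\subsection{Orderings}

We consider three classes of designs, each with its own value of $\lambda$:
\begin{description}
\item[O1 (coarse-to-fine, $\lambda=1$):] $\rho_i\le\kappa\rho_j$ whenever $m<j<i$, for a fixed $\kappa\ge1$.
\item[O2 (maxmin, $\lambda=m$):] For $i\ge2$, $\bs_i$ maximizes the distance to $\{\bs_1,\ldots,\bs_{i-1}\}$ among the remaining locations \citep{Gu18}.
\item[O3 (arbitrary, $\lambda=\log\Phi$):] The spread, meaning the ratio of the largest to the smallest distance between locations, is at most $\Phi$, where $n^3\le\Phi\le\infty$.
\end{description}
Any set of locations can be ordered to satisfy O1 with $\kappa=1$. After the first $m$ locations, repeatedly pick the location whose $m$th nearest chosen location is farthest away. This is the $p$-maximin ordering of \citet{H23} with $p=m$. On a full regular grid, the usual maxmin ordering also satisfies O1, with $\kappa$ depending only on $d$ (Appendix \ref{app:grid}).

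Unless indicated otherwise, $c$, $C$, and all implied constants are positive and depend only on $d$ and $\kappa$.

\section{Inference and computations}\label{sec:comp}

By Proposition 2 of KG, the likelihood $\widehat f_g(\bz)$ can be evaluated in $\order(nm^3)$ time, apart from the determinant of a matrix $\bW$ and one quadratic form in $\bW^{-1}$. In our setting,
\[
\bW=\tau^{-2}\bI+\bU_0\bU_0',
\]
where $\bU_0$ is upper triangular with nonzero diagonal, and its entry $(j,i)$ for $j<i$ vanishes unless $j\in q_y(i)$.

Let $G_g$ be the undirected graph on $\{1,\ldots,n\}$ that joins $i$ to each $j\in q_y(i)$. For any graph $G$ and elimination order, let $c_u$ be the number of structural nonzeros in column $u$ of the triangular factor (see Appendix \ref{app:graphs}). As in KG, the cost of the factorization is $\sum_uc_u^2$. We write $T(G)$ for the minimum cost over all elimination orders. The elimination order is separate from the ordering of the design and does not affect $\widehat f_g$.

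The graph of $\bW$ contains $G_g$, and it also joins any two members of the same $q_y(i)$. These extra edges can be avoided by factoring
\[
\bM=\begin{pmatrix}\tau^{-2}\bI&\bU_0\\ \bU_0'&-\bI\end{pmatrix},
\]
which is quasidefinite in the sense of \citet{Va95}. The following is a standard consequence.

\begin{prop}\label{prop:comp}
Given any elimination order for $G_g$, the likelihood $\widehat f_g(\bz)$ can be computed exactly in $\order(nm^3+\sum_uc_u^2)$ operations.
\end{prop}

We therefore state our results in terms of $T(G_g)$. The lower bounds apply equally to factoring $\bW$ or $\bM$ under any symmetric permutation (Appendix \ref{app:graphs}).

\section{Dyadic general Vecchia (DGV) approximation}\label{sec:dgv}

Our rule uses observed conditioning only for variables whose neighborhood is cut by a random grid that is much coarser than the neighborhood.

Fix $\eps\in(0,1]$. For $i>m$, let $B_i$ be the closed ball of radius $\rho_i$ around $\bs_i$, and let $L_i$ be the smallest number of the form $2^a$, $a\in\mathbb{Z}$, that is at least $2d\rho_i/\eps$. Draw a single shift $\xi$ uniformly from $[0,\max_iL_i)^d$. For each $L=2^a\le\max_iL_i$, the \emph{cells} of side $L$ are the cubes $\xi+L(\mathbf{k}+[0,1)^d)$ with $\mathbf{k}\in\mathbb{Z}^d$. Any two cells are nested or disjoint.
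\begin{description}
\item[Partition:] If $B_i$ lies in a cell of side at most $L_i$, set $q_y(i)=q(i)$, and let $Q_i$ be the smallest such cell. Otherwise, set $q_z(i)=q(i)$, and let $Q_i$ be the cell of side $L_i$ containing $\bs_i$. For $i\le m$, set $q_y(i)=q(i)$.
\item[Elimination order:] Eliminate the indices $i>m$ in order of increasing side of $Q_i$, followed by $1,\ldots,m$.
\end{description}
Given the radii, this takes $\order(n\log(n/\eps))$ operations. It does not involve the covariance, and so it needs to be done only once during parameter estimation.

\begin{prop}\label{prop:dgv}
For every design, covariance function, and noise variance, DGV satisfies
\[
\E(\KL_g)-\KL_l\le\eps\,(\KL_s-\KL_l),
\]
where the expectation is over $\xi$. For designs in O1, O2, or O3, it also satisfies
\[
\E\Big(\sum_uc_u^2\Big)=\order\Big(nm^2\big(\eps^{-(2d-3)}+\min\{\lambda,n/m\}^2\big)\Big).
\]
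\end{prop}

Under O1, we can thus take $\eps=m^{-1/(2d-3)}$ without exceeding the $\order(nm^3)$ time that standard Vecchia already needs. In the plane, this means $\eps=1/m$. The same rule yields an elimination order for latent Vecchia.

\begin{prop}\label{prop:latent}
For designs in O1, O2, or O3,
\[
T(G_l)=\order\big(n^{3-3/d}m^{3/d}+nm^2\min\{\lambda,n/m\}^2\big).
\]
With probability at least $1/2$, DGV with $\eps=1/(6n)$ returns $g=l$ and an elimination order attaining this bound.
\end{prop}

Proposition 5 of KG assumes $m\le n^{1/d}$. In that range, the first term dominates for every ordering of any locations whose spread is polynomial in $n$. The resulting bound improves on theirs by the factor $(n/m)^{1/d}$, for example from $n^2m$ to $(nm)^{3/2}$ in the plane.

\section{Lower bounds}\label{sec:lower}

\subsection{A covariance that requires latent conditioning}

For a suitable covariance, an accurate partition must be mostly latent. This is so even if the partition is chosen with knowledge of the covariance and judged only by the distribution of the data.

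\begin{prop}\label{prop:cov}
For every design, there is a covariance function with the following properties when $\tau^2=1$. Latent Vecchia is exact. For all $\theta\in(0,1)$ and $\eps\ge0$, every partition that is $\eps$-accurate for $\bx$ or for $\bz$ satisfies
\[
\#\{i:|q_z(i)|>\theta m\}\le C_\theta\big(\eps n+m\log(en/m)\big),
\]
where $C_\theta$ depends only on $\theta$.
\end{prop}

\subsection{Gridded locations}

A \emph{grid design} is any ordering of $n$ points of $\{1,\ldots,\lceil n^{1/d}\rceil\}^d$ that include all of $\{1,\ldots,\lfloor n^{1/d}\rfloor\}^d$. These designs account for the first term in \eqref{eq:psi}.

\begin{prop}\label{prop:grid}
Let $m\ge2d$, $n\ge Cm$, and $0\le\eps\le c$. For any grid design and the covariance in Proposition \ref{prop:cov}, every partition that is $\eps$-accurate for $\bx$ or for $\bz$ satisfies
\[
T(G_g)\ge c\,nm^2\min\{1/\eps,(n/m)^{1/d}\}^{2d-3}.
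\]
In particular, $T(G_l)\ge c\,n^{3-3/d}m^{3/d}$.
\end{prop}

Hence, for $d=2$ and large $n/m^3$, no partition of cost $\order(nm^3)$ can guarantee a loss of smaller order than $1/m$. SGV falls well short of this limit.

\begin{prop}\label{prop:sgv}
\leavevmode
\begin{enumerate}
\item Let $m\ge2d$ and $n\ge Cm$. For any grid design and the covariance in Proposition \ref{prop:cov}, no SGV partition is $c$-accurate for $\bx$ or for $\bz$.
\item Fix $m\ge7^d/2$ and $\eta\in(0,1)$. On every sufficiently large grid $\{1,\ldots,N\}^d$ in lexicographic order, there is a covariance for which $\KL_l=0$ and every SGV partition has $\KL_g\ge(1-\eta)\KL_s>0$.
\end{enumerate}
\end{prop}

\subsection{Irregular locations}

The second term in \eqref{eq:psi} is also necessary. Seen from far above, the nearest points of a flat configuration are its highest ones, however far apart they are horizontally. We can therefore join two distant parts of the configuration by adding a slightly higher location to each, followed by one location far above both. Repeating this step produces an expander graph.

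\begin{prop}\label{prop:planar}
Let $m\ge2$, $n\ge Cm$, and $0\le\eps\le c$. Each of O2 and O3 contains a design, lying in a plane, such that for the covariance in Proposition \ref{prop:cov}, every partition that is $\eps$-accurate for $\bx$ or for $\bz$ satisfies
\[
T(G_g)\ge c\,nm^2\min\{\lambda,n/m\}^2.
\]
For O3 with $\Phi=\infty$, the right-hand side is $cn^3$. If $d\ge3$, the bound $cn^3$ also holds for a design ordered by its first coordinate.
\end{prop}

Thus, latent Vecchia with two neighbors in the plane can be as expensive to factor as the exact GP. By Proposition \ref{prop:latent}, this requires exponentially large spread. Maxmin ordering rules it out for fixed $m$, but it still allows a cost of order $nm^4$ when $n\ge m^2$.

\subsection{Worst-case complexity}

Together, the bounds give our main result.

\begin{prop}\label{prop:main}
Let $m\ge2d$, $n\ge Cm$, and $0\le\eps\le c$. For each of the classes O1, O2, and O3,
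\[
c\,\Psi\le\sup\,\min\{T(G_g):g\text{ is $\eps$-accurate for }\bx\}\le C\,\Psi,
\]
where $\Psi$ is given in \eqref{eq:psi}, and the supremum is over designs of size $n$ in the class, covariance functions, and noise variances.
\end{prop}

\section{Conclusions and guidelines}\label{sec:concl}

We have determined the worst-case trade-off between factorization cost and joint KL divergence in the choice between latent and observed conditioning on nearest neighbors.

The results suggest the following guidelines for the plane. A coarse-to-fine ordering gives cost bounds that hold for all locations. With such an ordering, latent Vecchia has the same order of complexity as standard Vecchia as long as $n=\order(m^3)$. For larger $n$, DGV with $\eps$ of order $1/m$ keeps that complexity and has the best possible order of guarantee.

Several limitations remain. The guarantee for DGV is relative to latent and standard Vecchia with the same conditioning sets, and it controls $\KL_g^z$ only through $\KL_g^z\le\KL_g$. The covariance in the lower bounds depends on the design and is in general nonstationary, so particular families such as the Mat\'ern may allow cheaper partitions. The lower bounds count structural nonzeros, and they do not cover iterative methods, incomplete factorizations, or fast matrix multiplication. Finally, we have not studied the constants or the numerical stability of factoring $\bM$.

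\appendix

\section{Review of graph elimination}\label{app:graphs}

Fix a graph $G$ and an elimination order. The count $c_u$ includes $u$ and each later vertex $v$ that is joined to $u$ by a path whose interior vertices are all eliminated before $u$. Adding these edges $\{u,v\}$ gives the filled graph, which is chordal \citep{RTL}.

The treewidth $\tw(G)$ is one less than the smallest possible size of the largest clique in a chordal supergraph of $G$. It does not increase when vertices or edges are deleted or edges are contracted. Every graph has a set of at most $\tw(G)+1$ vertices whose removal leaves no component with more than half of the original vertices \citep{RS}.

Let $G_1,\ldots,G_P$ be vertex-disjoint subgraphs of $G$. The filled graph has a clique of size $\tw(G_p)+1$ on the vertices of each $G_p$, and the column counts of its members are at least $1,2,\ldots,\tw(G_p)+1$. Hence,
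\begin{equation}\label{eq:tw}
T(G)\ge\frac13\sum_{p=1}^P(\tw(G_p)+1)^3.
\end{equation}
Our lower bounds come from \eqref{eq:tw}. They carry over to $\bW$, whose graph contains $G_g$, and to $\bM$, whose graph becomes $G_g$ when the edges $\{i,n+i\}$ are contracted.

\section{Properties of maxmin ordering}\label{app:grid}

Let $\ell_i$ be the distance from $\bs_i$ to its nearest predecessor. Under O2, $\ell_i$ is nonincreasing, and every location is within distance $\ell_i$ of one of $\bs_1,\ldots,\bs_{i-1}$.

On the grid $\{1,\ldots,N\}^d$, this implies that $\rho_i$ is of exact order $m^{1/d}\ell_i$, so that O1 holds. For the lower bound, $B_i$ contains $m+1$ locations that are at least $\ell_i$ apart, and comparing volumes gives $\rho_i\ge m^{1/d}\ell_i/3$. For the upper bound, every point of $[1,N]^d$ is within $r=2\sqrt d\,\ell_i$ of a predecessor of $\bs_i$. If $\rho_i>2r$, the part of $[1,N]^d$ within $\rho_i/2$ of $\bs_i$ is covered by balls of radius $r$ around predecessors that are closer to $\bs_i$ than $\rho_i$. There are fewer than $m$ of these, and the covered volume is at least $c\rho_i^d$.

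\section{Proofs}\label{app:proofs}

\begin{proof}[Proof of Proposition \ref{prop:comp}]
The Schur complement of $-\bI$ in $\bM$ is $\bW$. Thus, $|\det\bM|=\det\bW$, and $\bW^{-1}$ is the upper left block of $\bM^{-1}$. Pairing indices $i$ and $n+i$ turns $\bM$ into a matrix of $2\times2$ blocks with graph $G_g$. Every principal submatrix made of whole pairs has the same form as $\bM$ and is therefore nonsingular. Hence, block elimination succeeds in any order, and step $u$ takes $\order(c_u^2)$ operations.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:dgv}]
\emph{Accuracy.} A union bound over the coordinates gives
\begin{equation}\label{eq:cut}
\Pr(B_i\text{ lies in no cell of side }L)\le2d\rho_i/L.
\end{equation}
Taking $L=L_i$, we have $D_i^g=D_i^l$ with probability at least $1-\eps$, and $D_i^g=D_i^s$ otherwise. The first claim follows from \eqref{eq:kl}.

\emph{Packing.} We use the following fact repeatedly:
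\begin{equation}\label{eq:pack}
\text{a set of diameter less than $\rho$ contains at most $m$ locations $\bs_i$ with $i>m$, $\rho_i\ge\rho$.}
\end{equation}
Indeed, the last of $m+1$ such locations would have $m$ predecessors closer than $\rho$.

\emph{Columns.} For a cell $Q$ of side $L$, define two sets of indices $v>m$:
\begin{itemize}
\item $v\in F(Q)$ if $\rho_v\le L\le L_v$, and $B_v$ meets $Q$ but lies in no cell of side $L/2$;
\item $v\in J(Q)$ if $\rho_v>L$, and either $\bs_v\in Q$, or $q(v)$ contains some $w>m$ with $\bs_w\in Q$ and $\rho_w\le L$.
\end{itemize}
Fix $u>m$, and let $Q=Q_u$ have side $L$. By construction, $u\in F(Q)$. Let $v>m$ be another vertex counted in $c_u$. Take a path from $u$ to $v$ whose interior vertices are eliminated before $u$, and let $w$ be the vertex preceding $v$ on it. All vertices on this path exceed $m$.

If $j\in q_y(i)$ and $j>m$, then $\bs_j\in B_i\subset Q_i$, and so $Q_i$ and $Q_j$ intersect. The cells of the vertices from $u$ to $w$ have side at most $L$. Induction along the path therefore gives $Q_w\subset Q$, and hence $\bs_w\in Q$ and $\rho_w\le L$. Now either $v\in q_y(w)$, so that $\bs_v\in B_w\subset Q$, or $w\in q_y(v)$. In both cases, $B_v$ meets $Q$. Since $v$ is eliminated after $u$, the side of $Q_v$ is at least $L$. Thus, $L\le L_v$, and $B_v$ lies in no cell of side $L/2$. We conclude that $v\in F(Q)\cup J(Q)$.

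It follows that $c_u\le m+|J(Q)|+|F(Q)|$. At most $|F(Q)|$ indices $u$ have $Q_u=Q$, and $c_u\le m$ for $u\le m$. Therefore,
\begin{equation}\label{eq:split}
\sum_uc_u^2=\order\Big(nm^2+n\max_Q|J(Q)|^2+\sum_Q|F(Q)|^3\Big).
\end{equation}

\emph{Large balls.} We show that $|J(Q)|=\order(m\lambda)$; trivially, $|J(Q)|\le n$ as well. Let $\mathbf{o}$ be the center of $Q$. By \eqref{eq:pack}, only $\order(m)$ members of $J(Q)$ have $\bs_v\in Q$, and we now consider the others. For each integer $a\ge0$, those with $2^aL<\rho_v\le2^{a+1}L$ lie within $(2+\sqrt d)2^aL$ of $\mathbf{o}$, and so there are $\order(m)$ of them. Under O1, $\rho_v\le\kappa\rho_w\le\kappa L$, and so $\order(1)$ values of $a$ occur. Under O3, at most $2+\log_2\Phi$ values occur.

Under O2, we have $\ell_v\le\ell_w\le\rho_w\le L$. Hence, every location is within $L$ of a predecessor of $\bs_v$. Write $R_v=\|\bs_v-\mathbf{o}\|$ and $R_0=5\sqrt d\,L$. By \eqref{eq:pack}, $\order(m)$ members have $R_v\le R_0$. Each shell $2^aR_0<R_v\le2^{a+1}R_0$, $a\ge0$, also has $\order(m)$ members, because $\rho_v\ge R_v/2$ there. It remains to show that $\order(m)$ shells are occupied.

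Cover $\mathbb{R}^d$ by $\order(1)$ cones with apex $\mathbf{o}$ and angular diameter at most $\pi/4$. If a cone contains members from $2p-1$ shells, it contains members $v_1,\ldots,v_p=v$ with $R_{v_1}>R_0$ and $R_{v_{a+1}}\ge2R_{v_a}$. For $a<p$,
\[
\|\bs_v-\bs_{v_a}\|^2\le R_v^2+R_{v_a}^2-\sqrt2\,R_vR_{v_a}\le R_v^2-0.9R_vR_{v_a}\le(R_v-0.45R_{v_a})^2.
\]
For each $a<p$, choose a predecessor of $\bs_v$ within $L$ of $\bs_{v_a}$. These predecessors are distinct, as the $\bs_{v_a}$ are more than $2L$ apart. Their distance from $\bs_v$ is at most $R_v-0.45R_0+L<R_v-\sqrt d\,L/2$, and so they are closer to $\bs_v$ than any point of $Q$. Since $q(v)$ contains a location in $Q$, it contains all of them. Thus, $p\le m$, as required.

\emph{Small balls.} Suppose that $v\in F(Q)$ and $\rho\le\rho_v<2\rho$. The ball $B_v$ meets one of the $2^d$ cells of side $L/2$ in $Q$ without lying in it, and so $\bs_v$ is within $2\rho$ of the boundary of that cell. The region near these boundaries can be covered by $\order((L/\rho)^{d-1})$ sets of diameter less than $\rho$. Applying \eqref{eq:pack} and summing over $\rho,2\rho,4\rho,\ldots$, we obtain
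\begin{equation}\label{eq:front}
\#\{v\in F(Q):\rho_v\ge\rho\}=\order\big(m(L/\rho)^{d-1}\big),\qquad0<\rho\le L.
\end{equation}
For $t\ge1$, let $F_t(Q)=\{v\in F(Q):L\le t\rho_v\}$. Charge each ordered triple from $F_t(Q)$ to a member of smallest radius. By \eqref{eq:front},
\[
|F_t(Q)|^3\le Cm^2\sum_{v\in F_t(Q)}(L/\rho_v)^{2d-2}.
\]
For fixed $v$ and $L\ge\rho_v$, the ball $B_v$ meets at most $3^d$ cells of side $L$. By \eqref{eq:cut}, the expected number of such cells with $v\in F(Q)$ is $\order(\rho_v/L)$. Summing geometric series over $L$ and then summing over $v$ gives
\begin{equation}\label{eq:sums}
\E\sum_Q|F_t(Q)|^3=\order(nm^2t^{2d-3}),\qquad\E\sum_Q|F(Q)\setminus F_t(Q)|=\order(n/t).
\end{equation}
For $t=4d/\eps$, we have $L_v\le t\rho_v$, and hence $F_t(Q)=F(Q)$. The second claim now follows from \eqref{eq:split}.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:latent}]
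For $\eps=1/(6n)$, \eqref{eq:cut} gives $\Pr(g\ne l)\le1/6$. Take $t=(n/m)^{1/d}$ in \eqref{eq:sums}. Each of the two sums there exceeds six times its mean with probability at most $1/6$. Thus, with probability at least $1/2$, we have $g=l$ and
\[
\sum_Q|F(Q)|^3\le4\sum_Q|F_t(Q)|^3+4\Big(\sum_Q|F(Q)\setminus F_t(Q)|\Big)^3=\order\big(nm^2t^{2d-3}+(n/t)^3\big).
\]
Both terms in the last expression equal $n^{3-3/d}m^{3/d}$. Now apply \eqref{eq:split} and the bound on $|J(Q)|$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:cov}]
\emph{Construction.} Let $\bh_1,\ldots,\bh_m$ be the standard basis of $\mathbb{R}^m$. For $i>m$, we choose $\bh_i=\sum_{j\in q(i)}b_{ij}\bh_j$ such that
\[
1/(4m)\le b_{ij}^2\le1/m,\qquad\|\bh_i\|\le1,
\]
and any $m$ of the vectors are linearly independent. This is possible by induction. Averaging over signs shows that some choice of signs gives $\|\sum_{j\in q(i)}\pm\bh_j\|\le\sqrt m$, and we start from $b_{ij}=\pm3/(4\sqrt m)$. Because the $\bh_j$ with $j\in q(i)$ form a basis, a small perturbation of the coefficients moves $\bh_i$ off the finitely many hyperplanes spanned by earlier vectors.

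Let $\bH$ have rows $\bh_i'$, and let $\bH_{q(i)}$ consist of the rows in $q(i)$. Choose $\Lambda$ so large that $\Lambda\bH_{q(i)}\bH_{q(i)}'\succeq\bI$ for all $i>m$. With independent standard normal $\zeta_i$ and a small $\delta\in(0,1]$, define
\[
y_i=\sqrt\Lambda\,\zeta_i\quad(i\le m),\qquad y_i=\sum_{j\in q(i)}b_{ij}y_j+\sqrt\delta\,\zeta_i\quad(i>m).
\]
Latent Vecchia is exact for this model. The matrix $\Sigma=\var(\by)$ is positive definite, satisfies $\Sigma\succeq\Lambda\bH\bH'$, and tends to $\Lambda\bH\bH'$ as $\delta\to0$.

To extend $\Sigma$ to a covariance function, take a continuous positive-definite $K_0$, with matrix $\Sigma_0$ on the design, scaled so that $\Sigma_0\preceq\Sigma$. Then use $K_0(\bs,\mathbf{t})+\phi(\bs)'(\Sigma-\Sigma_0)\phi(\mathbf{t})$, where $\phi$ is continuous and $\phi(\bs_i)$ is the $i$th unit vector.

Fix a partition and $i>m$, and put $a_i=\sum_{j\in q_z(i)}b_{ij}^2$. The matrix $S=\var(\by_{q_z(i)}\mid\by_{q_y(i)})$ satisfies $S\succeq\bI$. Conditioning also on $\bz_{q_z(i)}$ turns it into $(S^{-1}+\bI)^{-1}$, which lies between $\bI/2$ and $\bI$. Hence,
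\begin{equation}\label{eq:D}
\delta+a_i/2\le D_i^g\le\delta+a_i,\qquad|q_z(i)|/(4m)\le a_i\le1.
\end{equation}

\emph{Accuracy for $\bx$.} By \eqref{eq:kl}, $2\KL_g=\sum_{i>m}\log(D_i^g/\delta)$. Let $n_g$ be the number of $i>m$ with $q_z(i)\ne\emptyset$. By \eqref{eq:D}, each of the corresponding terms lies between $\log(1+1/(8m\delta))$ and $\log(1+1/\delta)$. The ratio of these bounds tends to one as $\delta\to0$. Thus, for any $\eta\in(0,1)$ and sufficiently small $\delta$, all partitions satisfy
\begin{equation}\label{eq:ratio}
\KL_g\ge(1-\eta)\frac{n_g}{n-m}\,\KL_s.
\end{equation}
Taking $\eta=1/2$ shows that $\eps$-accuracy implies $n_g\le2\eps n$.

\emph{Accuracy for $\bz$.} Let $v_i\ge1$ and $\widehat v_i$ be the conditional variances of $z_i$ given $z_1,\ldots,z_{i-1}$ under $f$ and $\widehat f_g$, respectively. As $\delta\to0$,
\[
\sum_{i>m}\log v_i\to\log\det(\bI+\Lambda\bH'\bH)-m\log(1+\Lambda)\le m\log\frac{1+\Lambda n/m}{1+\Lambda}\le m\log(n/m),
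\]
where we used that $\bH'\bH$ has trace at most $n$. Take $\delta$ small enough that the sum is at most $m\log(n/m)+1$.

Under $\widehat f_g$, $z_i$ is a linear function of earlier variables plus an independent term of variance $1+D_i^g$. Hence, $\widehat v_i\ge1+a_i/2$. The function $\psi(v)=1/v-1+\log v$ is increasing on $[1,\infty)$ and vanishes at one. Applying the chain rule and dropping the nonnegative contributions of the conditional means,
\[
2\KL_g^z\ge\sum_{i>m}\Big(\frac{v_i}{\widehat v_i}-1-\log\frac{v_i}{\widehat v_i}\Big)\ge\sum_{i>m}\psi(1+a_i/2)-m\log(n/m)-1.
\]
Each $i>m$ with $|q_z(i)|>\theta m$ contributes at least $\psi(1+\theta/8)>0$ to the last sum. For standard Vecchia, $\widehat f_s(\bz)=\prod_if(z_i\mid\bz_{q(i)})$, and so
\[
\KL_s^z=\frac12\sum_{i>m}\log\frac{1+D_i^s}{v_i}\le\frac n2\log3\le n.
\]
Therefore, $\eps$-accuracy for $\bz$ allows at most $(2\eps n+m\log(n/m)+1)/\psi(1+\theta/8)$ such indices. In both cases, adding the first $m$ indices completes the proof.
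\end{proof}

The remaining lower bounds rely on a lemma. Call a connected graph $\Gamma$ on $N\ge2$ vertices \emph{$\sigma$-robust} if deleting fewer than $\sigma N$ vertices always leaves a component with more than $2N/3$ vertices. A \emph{$k$-fold copy} of $\Gamma$ consists of disjoint sets $X_a$ of $k$ indices, one for each vertex $a$ of $\Gamma$, such that $X_a\cup X_b$ is a clique in $G_l$ for every edge $\{a,b\}$ of $\Gamma$.

\begin{lemma}\label{lem:copy}
Suppose that $G_l$ contains $P$ disjoint $k$-fold copies of a $\sigma$-robust graph on $N$ vertices. If the set $A=\{i:|q_z(i)|>k/20\}$ has at most $\sigma PNk/40$ elements, then $T(G_g)\ge cP(\sigma Nk)^3$.
\end{lemma}

\begin{proof}
Let $S$ and $S'$ be disjoint sets outside $A$, each with more than $k/10$ elements, whose union is a clique in $G_l$. Then $G_g$ has an edge between them, because it lacks at most $(k/20)(|S|+|S'|)<|S||S'|$ of the possible edges.

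At least $P/2$ of the copies contain at most $\sigma Nk/20$ elements of $A$. Fix such a copy, with index set $X$, and let $G_X$ be the subgraph of $G_g$ induced by $X$. Choose at most $\tw(G_X)+1$ vertices whose removal leaves no component larger than $Nk/2$, and let $Z$ be their union with $A\cap X$. We claim that $|Z|\ge\sigma Nk/10$. This gives $\tw(G_X)+1\ge\sigma Nk/20$, and the lemma then follows from \eqref{eq:tw}.

Suppose that the claim fails. Call $a$ good if $|X_a\cap Z|\le k/10$. Fewer than $\sigma N$ vertices are not good. For good $a$, consider the components of $G_g$ on $X_a\setminus Z$, which has at least $0.9k$ elements. If all had at most $k/10$ elements, some union of them would have size in $(k/10,k/5]$, contradicting the first paragraph. So one component has more than $k/10$ elements. By the first paragraph again, it misses at most $k/10$ elements of $X_a\setminus Z$, and thus has at least $0.8k$ elements. For the same reason, these large components are joined by an edge for adjacent good vertices. By robustness, $G_X-Z$ has a component with more than $(2N/3)(0.8k)>Nk/2$ elements, which is a contradiction.
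\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:grid}]
The grid graph on $\{1,\ldots,t\}^d$, with $t\ge2$ and $N=t^d$, is $\sigma$-robust for $\sigma=1/(3dt)$. To see this, join each ordered pair of vertices by the path that corrects the coordinates one after another. Each vertex lies on at most $dt^{d+1}$ of these paths. If deleting a set leaves no component larger than $2N/3$, the set meets at least $N^2/3$ paths, and so it has at least $N/(3dt)$ elements.

If a closed ball of radius $r$ around a lattice point contains at most $m$ other lattice points, then any two locations within distance $r$ are adjacent in $G_l$, whatever the ordering. Divide the lattice into cubic blocks of $k=b^d$ points, where
\[
b=\max\big\{1,\lfloor m^{1/d}/(3\sqrt{d+3})\rfloor\big\}.
\]
Then $cm\le k\le m$, and two blocks of the design that share a face form a clique in $G_l$. For $b=1$, this follows with $r=1$ from $m\ge2d$. For $b>1$, it follows with $r=b\sqrt{d+3}$ from $(3r)^d\le m$.

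Let $t=\lfloor c_1\min\{1/\eps,(n/m)^{1/d}\}\rfloor$ for a small constant $c_1\le1$. Once $c_1$ is fixed, the assumptions on $\eps$ and $n/m$ ensure $t\ge2$. Cubes of $t^d$ blocks give $P$ disjoint $k$-fold copies of the grid graph, with $PNk\ge4^{-d}n$. Since $k\ge cm$, Proposition \ref{prop:cov} gives
\[
t|A|\le Ct\big(\eps n+m\log(en/m)\big)\le3Cc_1n,
\]
where we used $x^{1/d-1}\log(ex)\le2$ for $x\ge1$. For small $c_1$, Lemma \ref{lem:copy} therefore applies, and it yields $T(G_g)\ge cn\sigma^3(Nk)^2\ge c\,nm^2t^{2d-3}$. The last claim is the case $g=l$ and $\eps=0$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:sgv}]
For an SGV partition, each $q_y(i)$ is a clique in $G_g$. Eliminating in the order $n,\ldots,1$ then creates no fill, and so $T(G_g)\le n(m+1)^2$. This is below the bound in Proposition \ref{prop:grid} if $\eps$ is a small enough constant and $n/m$ is large enough, which proves part 1.

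For part 2, let $\rho$ be the $m$th smallest length of a lexicographically negative lattice vector. At most $(7^d-1)/2<m$ such vectors are shorter than $4$, and so $\rho\ge4$. Suppose that $\bs_i$ is more than $2\rho$ from the boundary of the grid. Subtract $\lceil\rho\rceil-1$ from its first or from its second coordinate. The two resulting locations belong to $q(i)$, and each has conditioning radius $\rho$. They are at least $\sqrt2(\rho-1)>\rho$ apart, so neither conditions on the other, and SGV cannot place both in $q_y(i)$. Hence, $n_g/(n-m)\to1$ uniformly over SGV partitions, and the claim follows from \eqref{eq:ratio} with $\eta/2$ in place of $\eta$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:planar}]
\emph{A robust graph.} There is a $\beta>0$ such that, for every even $N_0\ge4$, some $3$-regular graph on $\{1,\ldots,N_0\}$ has at least $\beta|S|$ edges leaving each vertex set $S$ with $|S|\le N_0/2$. For large $N_0$, this follows from \citet{B88}, and any connected $3$-regular graphs will do for the finitely many other values. The graph has $E=3N_0/2$ edges. Form $\Gamma$ by subdividing each edge once and replacing each original vertex by a path of three vertices, one for each incident edge, in the order of a fixed numbering of the edges. Then $\Gamma$ has $N=9N_0/2$ vertices.

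The graph $\Gamma$ is $\sigma$-robust for an absolute constant $\sigma>0$. Indeed, delete fewer than $\sigma N$ vertices, and remove from the original graph every vertex whose path or incident subdivision vertices are affected. This removes $r\le9\sigma N_0$ vertices. Any union of the remaining components with at most $N_0/2$ vertices has at most $3r/\beta$ vertices. For small $\sigma$, no such union has size between $N_0/4$ and $N_0/2$, and so one component has more than $N_0/2$ vertices. That component then has at least $N_0-r-3r/\beta>2N_0/3$ vertices. Their paths and incident subdivision vertices form a connected set of more than $2N/3$ undeleted vertices of $\Gamma$.

\emph{Placing $\Gamma$ in the plane.} Let $R_t=3^{E-t}(2EN_0)^2$. For $t=1,\ldots,E$ in turn, with $\{a,b\}$ denoting the $t$th edge, list the three \emph{base points}
\[
(2Ea,t),\qquad(2Eb,t),\qquad(0,R_t).
\]
The \emph{designated neighbor} of each of the first two is the latest earlier point on the same vertical line, if there is one. The designated neighbors of $(0,R_t)$ are the two points just listed. These relations form the graph $\Gamma$.

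The designated neighbors of a point are strictly closer to it than all other earlier points. For the first two points, this holds because different vertical lines are at least $2E$ apart. For $(0,R_t)$, the squared distances to the designated neighbors are at most
\[
(2EN_0)^2+(R_t-t)^2<(R_t-t+1)^2,
\]
since $2(R_t-t)\ge R_t\ge(2EN_0)^2$. Every other earlier point has height at most $t-1$ or at least $3R_t$, and so its distance is at least $R_t-t+1$.

The configuration has integer coordinates and diameter less than $\Delta=2R_1\le e^{CN}$. Unequal distances within it therefore differ by at least $1/(2\Delta)$. The strict inequalities persist if each point moves by at most $\gamma=1/(16\Delta)$.

\emph{The designs.} Let $N$ be the largest multiple of $9$ not exceeding $c_2\min\{\lambda,n/m\}$, for a small constant $c_2\le1/2$. We may assume $N\ge18$. For O3, this follows from $n\ge Cm$ and $\Phi\ge n^3$. For O2, it can fail only for bounded $m$, and then the claim follows from $T(G_g)\ge n$.

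Let $k=\lfloor(m+1)/3\rfloor$ for O3 and $k=\lfloor m/6\rfloor$ for O2. Set $P=\lfloor n/(N(k+1))\rfloor$, so that $PNk\ge n/4$. List $P$ copies of the configuration one after another, translated horizontally by $0,3\Delta,\ldots,3\Delta(P-1)$. We replace each base point by a \emph{cluster} of equally spaced locations on a segment of length at most $\gamma$ starting at that point. Any locations left over form a final cluster at $(3\Delta P,0)$.

For O3, use segments of length $\gamma$, give each base point $k$ locations, and order the locations cluster by cluster. The predecessors of a location in its own cluster and in the clusters of its designated neighbors number at most $3k-1\le m$. They are closer than all other predecessors, and so they all belong to its conditioning set. This gives $P$ disjoint $k$-fold copies of $\Gamma$. The spread is at most $64\Delta^2n^2\le n^2e^{CN}$, which is at most $\Phi$ for small $c_2$, because $n^2\le\Phi^{2/3}$.

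For O2, give each base point $k+1$ locations, and make the diameter of each cluster smaller than the spacing within the preceding cluster. A maxmin ordering first picks one location from every cluster, because different clusters are more than $\gamma$ apart. It then completes the clusters in their listed order, by the choice of spacings. For a base point $j$, let $X_j$ index the $k$ locations of its cluster that were not picked first. Consider $i\in X_j$ and a predecessor in its own cluster or in a designated cluster. Every predecessor at least as close to $\bs_i$ lies in one of these at most three clusters, or is the first location of another cluster in the same copy. There are at most $3k-1+N\le m$ of these. Thus, the sets $X_j$ again form $P$ disjoint $k$-fold copies of $\Gamma$.

\emph{Conclusion.} In both cases, $k\ge m/12$. For small $\eps$ and large $n/m$, Proposition \ref{prop:cov} gives $|A|\le\sigma n/160$. Lemma \ref{lem:copy} then yields $T(G_g)\ge cP(Nk)^3\ge c\,nm^2N^2$, as claimed. For $d\ge3$, take the O3 design with $\Phi=\infty$ and give the $i$th location a new first coordinate $i\eta$. For small $\eta>0$, the strict inequalities between distances persist, and the design is ordered by this coordinate.
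\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:main}]
For the upper bound, use latent Vecchia and Proposition \ref{prop:latent} if $1/\eps\ge(n/m)^{1/d}$. Otherwise, run DGV with parameter $\eps/3$. By Proposition \ref{prop:dgv} and Markov's inequality, \eqref{eq:acc} fails with probability at most $1/3$, and the cost exceeds three times its mean with probability at most $1/3$. Some shift therefore gives an $\eps$-accurate partition of cost $\order(\Psi)$.

For the lower bound, each class contains a grid design, and so Proposition \ref{prop:grid} gives the first term of $\Psi$. For O1, this term is at least as large as the second. For O2 and O3, Proposition \ref{prop:planar} gives the second term.
\end{proof}

\end{document}
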